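\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}

\newcommand{\eps}{\varepsilon}
\renewcommand{\hat}{\widehat}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bN}{\mathbb{N}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\vq}{\bm{q}}
\newcommand{\vG}{\bm{G}}
\newcommand{\vP}{\bm{P}}
\newcommand{\vZ}{\bm{Z}}
\newcommand{\vpsi}{\bm{\psi}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\renewcommand{\Re}{\operatorname{Re}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\theoremstyle{plain}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\numberwithin{equation}{section}

\begin{document}

\begin{center}
{\Large\bf Asymptotic normality uniformly in time of nonparametric estimators
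for discrete-time semi-Markov chains}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The plug-in estimator of the matrix convolution inverse of an irreducible aperiodic semi-Markov kernel is shown to be asymptotically normal in the supremum norm over all times if and only if either the sojourn times have finite variance, or their truncated mean $m$ satisfies $\sum_n\exp(-\eps 2^{-n}m(2^n)^3)<\infty$ for every $\eps>0$. For tails of order $k^{-\alpha}$, the property holds for $\alpha>2$, is lost for $2/3\le\alpha\le2$, and returns for $\alpha<2/3$.
\end{abstract}

\section{Introduction}

Nonparametric estimation for Markov renewal processes goes back to Moore--Pyke \cite{MP} and Gill \cite{Gi}. In discrete time, Barbu--Limnios \cite{BL} proved that the plug-in estimators of the convolution inverse $\vpsi(k)$ and of the distribution matrix $\vP(k)$ are asymptotically normal at each fixed time $k$. Ogata--Hern\'andez Ru\'{\i}z--Yano \cite{OHY} obtained joint convergence in the product topology. The simultaneous confidence bands in the recent papers \cite{GTV,THV} also concern finitely many times. For an unbounded range of times, the closest earlier work we know is that of Gr\"ubel--Pitts \cite{GP}, who treated the empirical renewal function of an i.i.d.\ sample in weighted supremum norms under moment assumptions.

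We ask for which kernels the convergence of \cite{OHY} holds uniformly in $k$. Since $\vpsi(k)$ tends to the reciprocal of a mean, one might expect the answer to be the kernels with finite variance. This is correct for positive recurrent chains. There is, however, a second class of kernels, with very heavy tails, and we determine it exactly.

Let $E$ be a finite set and $\bN=\{0,1,\dots\}$. Consider a semi-Markov kernel $\vq=(q_{ij}(k))$, so that $q_{ij}(k)\ge0$, $q_{ij}(0)=0$ and $\sum_{j,k}q_{ij}(k)=1$ for each $i\in E$. Under $\bP_{i_0}$ the Markov renewal chain $(J_n,S_n)$ starts from $(i_0,0)$. Given the past and $J_{n-1}=i$, the pair $(J_n,X_n)$, where $X_n=S_n-S_{n-1}$, equals $(j,k)$ with probability $q_{ij}(k)$. With $\tau_j=\inf\{n\ge1:J_n=j\}$, the usual assumptions are the following.
\begin{description}
\item[(A1)] The chain $J$ is irreducible. Its invariant probability is denoted by $(\nu_i)$.
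\item[(A2)] For each $i$, the support of $S_{\tau_i}$ under $\bP_i$ has greatest common divisor one.
\item[(A3)] For each $i$, $\bE_iS_{\tau_i}<\infty$.
\end{description}
We always assume (A1) and (A2), and we impose (A3) only where stated.

Write $*$ for convolution of scalar or matrix sequences, and $\vq^{(n)}$ for convolution powers. The matrix convolution inverse is
\begin{align}
\vpsi=\sum_{n\ge0}\vq^{(n)},\qquad \psi_{ij}(k)=\bP_i\big((J_n,S_n)=(j,k)\text{ for some }n\big).
\end{align}
The chain is observed up to time $M$, from an arbitrary initial state. Put $N=N(M)=\max\{n:S_n\le M\}$ and
\begin{align}
N_i=\sum_{n=1}^N1_{\{J_{n-1}=i\}},\qquad
\hat q_{ij}(k)=\frac1{N_i}\sum_{n=1}^N1_{\{J_{n-1}=i,\ J_n=j,\ X_n=k\}}.
\end{align}
A hat on any other quantity means that it is computed from $\hat\vq$ in place of $\vq$. Let $\vZ=(Z_{ij}(k))$ be the centered Gaussian system with
\begin{align}
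\bE Z_{ij}(k)Z_{i'j'}(k')=\nu_i^{-1}1_{\{i=i'\}}\,q_{ij}(k)\big(1_{\{j=j',\,k=k'\}}-q_{ij'}(k')\big).
\end{align}
Under (A3) the ratio $N/M$ tends to a positive constant, and the known result can be written as follows.

\begin{Thm}[Ogata--Hern\'andez Ru\'{\i}z--Yano {\cite[Theorems 1.3 and 3.3]{OHY}}]\label{thm:known}
Under {\rm(A1)--(A3)}, as $M\to\infty$,
\begin{align}\label{eq:fd}
\sqrt N(\hat\vq-\vq)\xrightarrow{\rm d}\vZ,\qquad
\sqrt N(\hat\vpsi-\vpsi)\xrightarrow{\rm d}\vpsi*\vZ*\vpsi
\end{align}
in the product topology.
\end{Thm}

Let $\cC$ be the separable Banach space of convergent real sequences with the supremum norm. Almost surely, for all large $M$, the kernel $\hat\vq$ is defined and satisfies (A1) and (A2). The entries of $\hat\vpsi-\vpsi$ then belong to $\cC$ by the renewal theorem. On the exceptional event we set all estimation errors to zero.

Define the truncated mean $m(x)=\sum_i\nu_i\bE_i[X_1\wedge x]$, and consider two conditions.
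\begin{description}
\item[(V)] $\bE_iX_1^2<\infty$ for all $i\in E$.
\item[(H)] $\displaystyle\sum_{n\ge0}\exp\Big(-\eps\,\frac{m(2^n)^3}{2^n}\Big)<\infty$ for all $\eps>0$.
\end{description}
Condition (H) forces $m(x)/x^{1/3}\to\infty$, so it excludes (A3). Here is our main result.

\begin{Thm}\label{thm:main}
Under {\rm(A1)} and {\rm(A2)}, the sequence $\sqrt N(\hat\vpsi-\vpsi)$ converges in distribution in $\cC^{E\times E}$ as $M\to\infty$ if and only if {\rm(V)} or {\rm(H)} holds. The limit is then $\vpsi*\vZ*\vpsi$.
\end{Thm}

To illustrate the criterion, let $\bar F(k)=\sum_i\nu_i\bP_i(X_1>k)$.
\begin{itemize}
\item If $\bar F(k)\asymp k^{-\alpha}$, convergence holds exactly when $\alpha>2$ or $\alpha<2/3$.
\item If $\bar F(k)\asymp k^{-2/3}(\log\log k)^b$, it holds exactly when $b>1/3$.
\item It holds for every kernel, however irregular, with $\bar F(k)\ge ck^{-\alpha}$ for some $c>0$, some $\alpha<2/3$ and all $k\geq 1$.
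\end{itemize}
The exponent $2/3$ can be guessed by letting $k\to\infty$. For $\alpha<1$ the limit of $\psi_{ii}(k)$ is zero, while that of $\hat\psi_{ii}(k)$ is the reciprocal of an empirical mean. The latter has order $N^{1-1/\alpha}$, which is $o(N^{-1/2})$ when $\alpha<2/3$. It is less evident that the local structure of $\vq$ plays no role, because for $\alpha\le1/2$ the tail does not even determine the asymptotics of $\psi_{ii}(k)$; see Caravenna--Doney \cite{CD}. The series in (H) has the form of the Chibisov--O'Reilly test for weighted empirical processes \cite{OR}.

As an application, we settle the same question for the distribution matrix sequence $P_{ij}(k)=\bP_i(J_{N(k)}=j)$ in the positive recurrent setting of \cite{BL,OHY}.

\begin{Thm}\label{thm:P}
Assume {\rm(A1)--(A3)} and $\#E\ge2$. Then $\sqrt M(\hat\vP-\vP)$ converges in distribution in $\cC^{E\times E}$ if and only if {\rm(V)} holds. The limit is then the Gaussian system of \cite[Theorem 4.3]{OHY}.
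\end{Thm}

Section \ref{sec:q} removes (A3) from Theorem \ref{thm:known}. Sections \ref{sec:V} and \ref{sec:H} prove that (V) and (H), respectively, are sufficient, and Section \ref{sec:nec} proves that one of them is necessary. Theorem \ref{thm:P} is derived in Section \ref{sec:P}. The Appendix contains a covariance computation.

Throughout, $C$ and $c$ are positive constants which may change from line to line. Unless stated otherwise, they depend only on $\vq$ and on the constant $K$ of Lemma \ref{lem:emp}.

\section{Estimation of the transition probabilities}\label{sec:q}

Fix a state $o\in E$. Let $\beta_a$ be the law of $S_{\tau_o}$ under $\bP_a$, let $g=\beta_o$, and let $T$ be a random variable with law $g$. We write $\delta_k$ for the unit mass at $k$. By following a fixed path from $o$ to $a$ which does not return to $o$, we find $k_a\in\bN$ such that
\begin{align}\label{eq:dom}
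\delta_{k_a}*\beta_a\le Cg .
\end{align}
Moreover $S_{\tau_o}\wedge x\le\sum_{n\le\tau_o}(X_n\wedge x)$. These two facts give $\bE[T\wedge x]\asymp m(x)$, and therefore
\begin{align}\label{eq:s}
s(\lambda):=\bE[1-e^{-\lambda T}]\asymp\lambda\, m(1/\lambda)\qquad(0<\lambda\le1).
\end{align}
Also, (V) is equivalent to $\bE T^2<\infty$. One direction follows from \eqref{eq:dom}. For the other, use $S_{\tau_o}^2\le\tau_o\sum_{n\le\tau_o}X_n^2$, condition on $J$, and recall that $\bE_o\tau_o^2<\infty$.

Let $(J^a_l,X^a_l)$ be the destination and the duration of the $l$-th transition out of $a$. These pairs are independent over $(a,l)$, with law $q_{a\,\cdot}(\cdot)$. By the ergodic theorem $N_a/N\to\nu_a$ a.s., and by the strong law $\hat\vq\to\vq$ in $\ell^1$ a.s.

\begin{Lem}\label{lem:N}
Both $s(1/M)N$ and its reciprocal are bounded in probability as $M\to\infty$.
\end{Lem}

\begin{proof}
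Let $\Sigma_n$ be a sum of $n$ independent copies of $T$. Markov's inequality, applied to $e^{-\Sigma_n/M}$ and to $1-e^{-\Sigma_n/M}$, gives
\[
\bP(\Sigma_n\le M)\le e^{1-ns(1/M)},\qquad \bP(\Sigma_n>M/2)\le3ns(1/M).
\]
The first visit to $o$ occurs at a finite time, so the assertion holds for $N_o$, and hence for $N$.
\end{proof}

The next theorem is a random-index argument of Anscombe type. For related results under regular variation, see H\"opfner--L\"ocherbach \cite{HL}.

\begin{Thm}\label{thm:fd}
The convergences \eqref{eq:fd} hold in the product topology without {\rm(A3)}.
\end{Thm}

\begin{proof}
As in \cite{OHY}, the second convergence follows from the first and from the identity $\hat\vpsi-\vpsi=\hat\vpsi*(\hat\vq-\vq)*\vpsi$. For the first, by the Cram\'er--Wold device and $N_a/N\to\nu_a$, it is enough to show that
\begin{align}\label{eq:ans}
N^{-1/2}\sum_a\sum_{l\le N_a}f^a_l\xrightarrow{\rm d}\mathcal N\Big(0,\sum_a\nu_a\bE (f^a_1)^2\Big)
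\end{align}
whenever the variables $f^a_l=f^a(J^a_l,X^a_l)$ are bounded and centered.

Fix a large $R$. Let $\cG$ be generated by all the variables $X^a_l1_{\{X^a_l>R\}}$, and put
\[
\bar X^a_l=\bE[X^a_l\mid\cG],\qquad
\bar S(x)=\sum_a\sum_{l\le\nu_ax}\bar X^a_l,\qquad
\bar N=\max\{n:\bar S(n)\le M\}.
\]
The differences $X^a_l-\bar X^a_l$ are bounded, centered and i.i.d.\ in $l$. Hence a.s.\ $S_n=\sum_a\sum_{l\le n_a}\bar X^a_l+o(n)$ with $n_a=\nu_an+o(n)$. Since $\bar X^a_l\ge1$, for each $\eps>0$ we eventually have
\[
\bar S((1-\eps)n)\le S_n\le\bar S((1+\eps)n).
\]
Thus $\bar N/N\to1$ a.s. By Lemma \ref{lem:N} and the asymptotic equicontinuity in Donsker's theorem, we may replace $N$ and $N_a$ in \eqref{eq:ans} by $\bar N$ and $\nu_a\bar N$, which are $\cG$-measurable.

Split $f^a_l$ into $\bE[f^a_l\mid\cG]$ and a remainder. Given $\cG$, the remainders are independent, centered and bounded, and their conditional variances obey the strong law. Lindeberg's theorem therefore gives the analogue of \eqref{eq:ans} for them. The variance of $\bE[f^a_l\mid\cG]$ tends to zero as $R\to\infty$. By Kolmogorov's inequality and Lemma \ref{lem:N}, these terms are negligible in probability as first $M\to\infty$ and then $R\to\infty$. This proves \eqref{eq:ans}.
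\end{proof}

\section{Estimation of the matrix convolution inverse: finite variance}\label{sec:V}

\subsection{Inequalities for empirical sums}

Write $\langle x,f\rangle=\sum_kx(k)f(k)$. The following lemma collects standard inequalities, and is valid for any law $g$ of $T$.

\begin{Lem}\label{lem:emp}
Let $\pi_1,\pi_2,\dots$ be i.i.d.\ random probability vectors on $\bN$ with $\bE\pi_1\le Kg$. For $0<t\le1$ put
\[
\zeta_n=\sqrt t\sum_{l\le n}(\pi_l-\bE\pi_l),\qquad \zeta=\zeta_{\lfloor K/t\rfloor}.
\]
\begin{enumerate}
\item[\rm(a)] We have $\bE|\langle\zeta,f\rangle|^2\le C\bE|f(T)|^2$ and
\[
\bE\max_{n\le K/t}|\langle\zeta_n,f\rangle|^4\le C(\bE|f(T)|^2)^2+Ct\,\bE|f(T)|^4 .
\]
\item[\rm(b)] For real functions $f$ and $\phi$, $\ \bE\sup_y|\langle\zeta,f1_{\{\phi\le y\}}\rangle|^2\le C\bE f(T)^2$.
\item[\rm(c)] Let $Q$ be a seminorm on $\ell^1$ with $\bE Q(\zeta)^2\le\mu_1^2$ and $\sqrt t\,Q(x)\le\mu_2\|x\|_{\ell^1}$. Then, for all $\eps>0$,
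\[
\bP\Big(\max_{n\le K/t}Q(\zeta_n)>\eps\Big)\le Ce^{-c\eps^2/\mu_1^2}+Ce^{-c\eps/\mu_2}.
\]
\end{enumerate}
\end{Lem}

\begin{proof}
Part (a) follows from the inequalities of Jensen, Rosenthal and Doob. In (b), Jensen's inequality reduces the claim to the case where the $\pi_l$ are point masses. Symmetrize, condition on the sample, and order it by the values of $\phi$. The sums become partial sums of a Rademacher series, to which Doob's inequality applies. For (c), the moment form of Talagrand's inequality \cite[Proposition 3.1]{GLZ} gives $\|Q(\zeta)\|_{L^p}\le C(\sqrt p\,\mu_1+p\mu_2)$ for $p\ge2$. Apply Doob's and Markov's inequalities and optimize in $p$.
\end{proof}

\subsection{Reduction to one renewal sequence}

By Theorem \ref{thm:fd}, sufficiency in Theorem \ref{thm:main} is a matter of tightness. Random elements $x_M$ of $\cC$ are tight if each coordinate is bounded in probability and, for all $\eps>0$,
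\begin{align}
\lim_{k_0\to\infty}\limsup_{M\to\infty}\bP\Big(\sup_{k,k'\ge k_0}|x_M(k)-x_M(k')|>\eps\Big)=0 .
\end{align}
Tightness is preserved by sums, and by convolution with sequences converging a.s.\ in $\ell^1$. As $o$ is arbitrary, we need only treat column $o$ of $\hat\vpsi-\vpsi$.

Let $\vq^\circ$ be $\vq$ with column $o$ replaced by zeros, and let $\vG=\sum_{n\ge0}(\vq^\circ)^{(n)}$. Its entries lie in $\ell^1$ because $\bE_i\tau_o<\infty$. Inversion is continuous in the Banach algebra of summable matrix sequences, so $\hat\vG\to\vG$ in $\ell^1$ a.s. Put $u=\psi_{oo}=\sum_{n\ge0}g^{(n)}$, $b_o=\delta_0$, and $b_a=\beta_a$ for $a\ne o$. The first step, first entrance and last exit decompositions read
\begin{align}\label{eq:dec}
\beta_a=\sum_jq_{aj}*b_j,\qquad \psi_{ao}=b_a*u,\qquad \psi_{oa}=u*G_{oa}.
\end{align}
Define
\begin{align}
\Gamma_a=\sum_j(\hat q_{aj}-q_{aj})*b_j=\frac1{N_a}\sum_{l\le N_a}\big(\delta_{X^a_l}*b_{J^a_l}-\beta_a\big).
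\end{align}
The first identity in \eqref{eq:dec} gives $\hat\beta-\beta=\hat\vq^\circ*(\hat\beta-\beta)+\Gamma$. Consequently
\begin{align}\label{eq:exact}
\hat\beta_i-\beta_i=\sum_a\hat G_{ia}*\Gamma_a,\qquad
\hat\psi_{io}-\psi_{io}=\hat b_i*(\hat u-u)+(\hat b_i-b_i)*u .
\end{align}
It therefore suffices to prove that
\begin{align}\label{eq:goal}
\sqrt N(\hat u-u)\quad\text{and}\quad\sqrt N\,u*\Gamma_a\quad(a\in E)\quad\text{are tight in }\cC .
\end{align}

Choose $L=L(M)$ so that $t=4^{-L}$ satisfies $t\le s(1/M)<4t$. By Lemma \ref{lem:N}, the event
\begin{align}
\cE=\big\{K^{-1}\le tN_a\le K\text{ and }\|\hat G_{oa}\|_{\ell^1}\le K\text{ for all }a\big\}
\end{align}
satisfies $\lim_{K\to\infty}\liminf_{M\to\infty}\bP(\cE)=1$. We may thus fix a large $K$ and work on $\cE$. By \eqref{eq:dom}, Lemma \ref{lem:emp} applies to $\pi_l=\delta_{k_a+X^a_l}*b_{J^a_l}$. On $\cE$ we have $N\le C/t$ and
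\begin{align}\label{eq:link}
\delta_{k_a}*\Gamma_a=\frac{\zeta_{N_a}}{N_a\sqrt t},\qquad \frac1{N_a\sqrt t}\le K\sqrt t,\qquad N_a\le K/t .
\end{align}
The shift by $k_a$ affects neither tightness nor the modulus of a Fourier transform.

\subsection{Sufficiency of (V)}

This case uses Wiener's lemma, as in Erd\H os--Feller--Pollard \cite{EFP}, and is in the spirit of \cite{GP}.

\begin{proof}[Proof of \eqref{eq:goal} under {\rm(V)}]
Let $\one$ be the constant sequence $1$, and put $h=\one*(\delta_0-g)$, so that $h(k)=\bP(T>k)$. By (A2), the generating function of $h$ has no zero in the closed unit disc. Hence $h$ has a convolution inverse $h^{(-1)}\in\ell^1$, and $u=h^{(-1)}*\one$.

The strong law in $\ell^1$ gives $\one*\Gamma_a\to0$ in $\ell^1$ a.s. By \eqref{eq:exact}, $\hat h\to h$ and thus $\hat h^{(-1)}\to h^{(-1)}$ in $\ell^1$. Since $\hat u-u=\hat u*u*(\hat g-g)$, we have
\begin{align*}
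\hat u-u&=\sum_a\hat h^{(-1)}*h^{(-1)}*\hat G_{oa}*(\one*\one*\Gamma_a),\\
u*\Gamma_a&=h^{(-1)}*(\delta_0-\delta_1)*(\one*\one*\Gamma_a).
\end{align*}
It remains to show that $\sqrt N\,\one*\one*\Gamma_a$ is tight. Its coordinates are bounded in probability. As $\zeta_n$ has total mass zero,
\[
(\one*\one*\zeta_n)(k-1)=\langle\zeta_n,(\cdot-k)^+\rangle-\langle\zeta_n,\mathrm{id}\rangle .
\]
For $k\ge k_0$, the function $(x-k)^+$ is a mixture over $y$ of the functions $(x-k_0)^+1_{\{x\ge y\}}$. Lemma \ref{lem:emp}(b) and Doob's inequality yield
\[
\bE\max_{n\le K/t}\sup_{k\ge k_0}|\langle\zeta_n,(\cdot-k)^+\rangle|^2\le C\,\bE\big[((T-k_0)^+)^2\big].
\]
The right side tends to zero as $k_0\to\infty$, and \eqref{eq:link} gives the required tightness.
\end{proof}

\section{Estimation of the matrix convolution inverse: heavy tails}\label{sec:H}

Under (H) we kill the renewal process at rate $t\asymp1/N$ per step and linearize the killed renewal sequence. Both operations produce an error $o_{\bP}(N^{-1/2})$. Most of the work goes into the linear term.

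\subsection{Bounds on the characteristic function}

In this subsection $g$ may be any law on $\{1,2,\dots\}$, and all constants are absolute. For $x\in\ell^1$ and $\operatorname{Im}z\ge0$, write $\cF x(z)=\sum_kx(k)e^{\ii zk}$. For real $\theta$ and $\lambda>0$, put
\[
\Lambda=1-\cF g,\qquad d(\theta)=|\Lambda(\theta)|^{1/2},\qquad \rho(\lambda)=\lambda/s(\lambda).
\]
The function $s$ is strictly concave, so $\rho$ is strictly increasing, with $\rho(0+)=1/\bE T$. Since $\Re\Lambda\ge0$, we have $|t+\Lambda(\theta)|\asymp t+d(\theta)^2$ for $t>0$. Lebesgue measure is denoted by $|\cdot|$.

The subadditivity in (b) below is a classical property of negative definite functions \cite{BF}. The positivity used in (c) is the one behind Kendall's integral representation of renewal sequences \cite{Ke}.

\begin{Lem}\label{lem:cf}
Let $\lambda,x>0$ and $t\ge0$, and let $\theta,\theta_0$ be real.
\begin{enumerate}
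\item[\rm(a)] $|\Lambda(\theta+\ii\lambda)-\Lambda(\theta)|\le s(\lambda)\le\Re\Lambda(\theta+\ii\lambda)$.
\item[\rm(b)] The function $d$ is even and subadditive, and $d(\theta)\le2\sqrt{s(|\theta|)}$.
\item[\rm(c)] $\int_{\theta_0-\lambda}^{\theta_0+\lambda}\Re\frac1{t+\Lambda(\theta)}\dd\theta\le2\pi\rho(\lambda)$.
\item[\rm(d)] $|\{\theta\in[0,\lambda]:d(\theta)\le x\}|\le2\pi x^2\rho(\lambda)$.
\item[\rm(e)] If $\theta>0$ and $s(\lambda)\ge256\,s(\theta)$, then $d(\theta)\ge\theta\sqrt{s(\lambda)}/(8\lambda)$.
\end{enumerate}
\end{Lem}

\begin{proof}
Part (a) is immediate, and the bound in (b) follows from $|1-e^{\ii y}|\le4(1-e^{-|y|})$. Subadditivity follows from the Cauchy--Schwarz inequality, because
\[
\Lambda(\theta+\theta')=\Lambda(\theta)+\Lambda(\theta')-\bE\big[(1-e^{\ii\theta T})(1-e^{\ii\theta'T})\big]
\]
and $\bE|1-e^{\ii\theta T}|^2=2\Re\Lambda(\theta)$.

For $t>0$, the function $\Re(1/(t+\Lambda))$ is positive, bounded and harmonic in the upper half-plane. By (a), its value at $\theta_0+\ii\lambda$ is at most $1/s(\lambda)$. The Poisson kernel of that point is at least $1/(2\pi\lambda)$ on $[\theta_0-\lambda,\theta_0+\lambda]$. This proves (c) for $t>0$, and Fatou's lemma covers $t=0$. For (d), take $t=x^2$ and note that $\Re(1/(t+\Lambda))\ge1/(2t)$ wherever $|\Lambda|\le t$.

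By (d) there is $\theta_1\in[0,\lambda]$ with $d(\theta_1)>\sqrt{s(\lambda)}/4$. Write $\theta_1=n\theta+\theta'$ with $n\in\bN$ and $0\le\theta'<\theta$. Then (b) gives
\[
\sqrt{s(\lambda)}/4<(\lambda/\theta)\,d(\theta)+2\sqrt{s(\theta)},
\]
which implies (e).
\end{proof}

For $0<t<1$, define
\begin{align}
u_t=\sum_{n\ge0}(1+t)^{-n-1}g^{(n)},\qquad w_t=u_t*u_t,\qquad I(t)=\int_{-\pi}^\pi\frac{\dd\theta}{|t+\Lambda(\theta)|^2},
\end{align}
so that $\cF u_t=1/(t+\Lambda)$.

\begin{Lem}\label{lem:kill}
$\|u-u_t\|_\infty\le Ct\,I(t)$.
\end{Lem}

\begin{proof}
For $0<t'<t$, two applications of the resolvent identity give
\[
0\le u_{t'}-u_t=(t-t')w_t+(t-t')^2\,w_t*u_{t'}.
\]
Clearly $\|w_t\|_\infty\le I(t)$. All sequences here are nonnegative, so the last convolution can only increase if we replace $u_{t'}(k)$ by the two-sided sequence $u_{t'}(k)+u_{t'}(-k)$. Hence
\[
\|w_t*u_{t'}\|_\infty\le\frac1\pi\int_{-\pi}^\pi\frac1{|t+\Lambda(\theta)|^2}\,\Re\frac1{t'+\Lambda(\theta)}\dd\theta .
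\]
Choose $r$ with $s(r)=t$. By Lemma \ref{lem:cf}(b), a shift of size at most $r$ changes $\sqrt t+d$ by a factor of at most $3$. Therefore
\[
|t+\Lambda(\theta)|^{-2}\le\frac Cr\int_{-r}^r|t+\Lambda(\theta+\omega)|^{-2}\dd\omega .
\]
Fubini's theorem, periodicity and Lemma \ref{lem:cf}(c) now give $\|w_t*u_{t'}\|_\infty\le CI(t)/t$. Let $t'\downarrow0$.
\end{proof}

\subsection{The linear term}

We return to the law $g$ of Section \ref{sec:q} and assume (H), so that $\rho(0+)=0$. In this subsection $j,l,p$ are integer indices of scales.

\begin{Prop}\label{prop:lin}
Let $t=4^{-L}$, and let $\zeta_n$ be as in Lemma \ref{lem:emp}. Then $\sqrt t\,I(t)\to0$ as $L\to\infty$, and for every $\eps>0$,
\begin{align}\label{eq:lin}
\lim_{k_0\to\infty}\limsup_{L\to\infty}\bP\Big(\max_{n\le K/t}\,\sup_{k\ge k_0}|(w_t*\zeta_n)(k)|>\eps\Big)=0 .
\end{align}
\end{Prop}

Call a nonnegative sequence $(x_n)$ \emph{thin} if $\sum_ne^{-\eps/x_n^2}<\infty$ for all $\eps>0$. Equivalently,
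\begin{align}\label{eq:thin}
\#\{n:x_n>\eta\}\le\exp(o(\eta^{-2}))\qquad(\eta\downarrow0).
\end{align}
Put $\sigma(\lambda)=\lambda s(\lambda)^{-3/2}$. By \eqref{eq:s}, condition (H) says exactly that $(\sigma(2^{-n}))_n$ is thin.

For $j\ge1$ define $r_j$ by $s(r_j)=4^{-j}$. Then $r_1<1$, and $r_{j-1}\ge4r_j$ by concavity. Partition $(0,\pi]$ into the blocks $B_4=(r_5,\pi]$ and $B_p=(r_{p+1},r_p]$, $p\ge5$. Let $p(j)$ be the index with $2^{-j}\in\rho(B_{p(j)})$. It is nondecreasing in $j$ and tends to infinity.

By (A2), $d>0$ on $(0,\pi]$. For $\theta\in(0,\pi]$ and $\Omega\subset(0,\pi]$, set
\[
\kappa(\theta)=\frac{\rho(\theta)}{d(\theta)},\qquad
\eta_p=\sup_{B_p}\kappa,\qquad
H_j(\Omega)=\int_\Omega\frac{2^{-j}\dd\theta}{(4^{-j}+d(\theta)^2)^2}.
\]
We abbreviate $H_j=H_j((0,\pi])$ and $H'_j=H_j((0,\pi]\setminus B_{p(j)})$. If $d(\theta)\le x$ and $\kappa(\theta)\le\eta$, then $\rho(\theta)\le\eta x$. So Lemma \ref{lem:cf}(d) gives
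\begin{align}\label{eq:level}
|\{\theta\in(0,\pi]:d(\theta)\le x,\ \kappa(\theta)\le\eta\}|\le2\pi\eta x^3 .
\end{align}

\begin{Lem}\label{lem:thin}
The sequences $(\eta_p)$ and $(H'_j)$ are thin, and $H_j\to0$.
\end{Lem}

\begin{proof}
Lemma \ref{lem:cf}(e) with $\lambda=r_{p-4}$ gives $\eta_p\le C\sigma(r_{p-4})$ for $p\ge5$. An interval $[2^{-n-1},2^{-n}]$ contains at most one $r_j$, and $\sigma$ varies on it by a bounded factor. Hence $(\eta_p)$ is thin. In particular, $\kappa$ is bounded and $\kappa(0+)=0$.

Let $0<\eta\le1/2$. Splitting the integrals according to the dyadic size of $d$ and using \eqref{eq:level}, we get
\begin{align}\label{eq:three}
H_j(\{\kappa\le\eta\})+H_j(\{d\le\eta2^{-j}\})+H_j(\{d\ge2^{-j}/\eta\})\le C_1\eta ,
\end{align}
where $C_1$ does not depend on $j$ or $\eta$. Since $d$ is bounded below on $\{\kappa>\eta\}$, it follows that $H_j\to0$.

Suppose that $H'_j>C_1\eta$. By \eqref{eq:three} there are $p\ne p(j)$ and $\theta\in B_p$ with $\kappa(\theta)>\eta$ and $\eta<2^jd(\theta)<1/\eta$. Thus $\eta_p>\eta$ and $\eta^2\le2^j\rho(\theta)\le C/\eta$. As $2^{-j}\notin\rho(B_p)$, an endpoint $y$ of the interval $\rho(B_p)$ lies between $2^{-j}$ and $\rho(\theta)$. It satisfies $\eta^2\le2^jy\le C/\eta$, so each endpoint accounts for at most $C\log(1/\eta)$ values of $j$. Therefore
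\[
\#\{j:H'_j>C_1\eta\}\le C\log(1/\eta)\,\#\{p:\eta_p>\eta\},
\]
and $(H'_j)$ is thin by \eqref{eq:thin}.
\end{proof}

We next localize in the time variable $k$. For $5\le j<L$, put $\lambda_j=r_{j+1}$ and $\mathcal I_j=[1/r_j,1/r_{j+1})$. Put also $\lambda_L=0$ and $\mathcal I_L=[1/r_L,\infty)$. For real $x\in\ell^1$, define
\begin{align}
D_jx(\theta)&=|\cF x(\theta+\ii\lambda_j)-\cF x(\theta)|+|\cF x(\theta+\ii r_{j-1})-\cF x(\theta)|,\\
Q_j(x,\Omega)&=\int_\Omega\frac{D_jx(\theta)\dd\theta}{(4^{-j}+d(\theta)^2)^2}+\int_\Omega\frac{4^{-j}|\cF x(\theta)|\dd\theta}{(4^{-j}+d(\theta)^2)^3}.\label{eq:Q}
\end{align}
Each $Q_j(\cdot,\Omega)$ is a seminorm.

\begin{Lem}\label{lem:loc}
For integers $k\in\mathcal I_j$, we have $|(w_t*x)(k)|\le CQ_j(x,(0,\pi])$.
\end{Lem}

\begin{proof}
Let $\Phi=\cF x/(t+\Lambda)^2$. Fourier inversion on two horizontal lines gives
\[
(e^{-k\lambda_j}-e^{-kr_{j-1}})(w_t*x)(k)=\frac1{2\pi}\int_{-\pi}^\pi e^{-\ii k\theta}\big(\Phi(\theta+\ii\lambda_j)-\Phi(\theta+\ii r_{j-1})\big)\dd\theta .
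\]
The first factor on the left is at least $e^{-1}-e^{-4}$. By Lemma \ref{lem:cf}(a), the two values of $t+\Lambda$ both have modulus comparable to $4^{-j}+d(\theta)^2$, and they differ by at most $C4^{-j}$. Add and subtract $\cF x(\theta)$ in both numerators, and use the symmetry $\theta\mapsto-\theta$.
\end{proof}

Put $\gamma_j=\bE(1-e^{-r_{j-1}T})^2$ for $j\ge2$. This sequence is decreasing, and $\gamma_j\le4^{1-j}$. Since $\zeta$ has total mass zero and $t\le4^{-j}$, Lemma \ref{lem:emp}(a) gives
\begin{align}\label{eq:mom}
\|\cF\zeta(\theta)\|_{L^2}\le Cd(\theta),\qquad \|D_j\zeta(\theta)\|_{L^4}\le C(4^{-j}\gamma_j)^{1/4}\le C2^{-j}.
\end{align}
By Minkowski's inequality and the bound $|\cF x|\le\|x\|_{\ell^1}$, we obtain
\begin{align}\label{eq:Qb}
\|Q_j(\zeta,\Omega)\|_{L^2}\le CH_j(\Omega),\qquad \sqrt t\,Q_j(x,\Omega)\le C2^{j-L}H_j\|x\|_{\ell^1}.
\end{align}

These bounds suffice outside $B_{p(j)}$. If the support of $g$ has long gaps, however, arbitrarily many indices $j$ can share one value of $p(j)$. The next lemma handles all of them at once.

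\begin{Lem}\label{lem:block}
For $p\ge5$, we have $\big\|\max_{5\le j\le L}Q_j(\zeta,B_p)\big\|_{L^2}\le C\eta_p$.
\end{Lem}

\begin{proof}
The block $B_p$ is the union of the sets $\Omega=\{\theta\in B_p:\eta/2<\kappa(\theta)\le\eta\}$ for $\eta=\eta_p,\eta_p/2,\dots$. It is enough to prove the bound $C\eta$ for each nonempty $\Omega$.

For $l\ge2$ let $A_l=\{\theta\in\Omega:d(\theta)\le2^{-l}\}$. By \eqref{eq:level} and Lemma \ref{lem:cf}(b),
\begin{align}\label{eq:Al}
|A_l|\le C\eta8^{-l},\qquad A_l=\Omega\quad\text{for }l\le p-1 .
\end{align}

\emph{Step 1: reduction modulo the lowest frequency.}
Let $\theta_*=\inf\Omega$ and $d_*=d(\theta_*)$. Write each $\theta\in\Omega$ as $\theta=n\theta_*+\theta'$, with an integer $n\ge1$ and $0\le\theta'<\theta_*$. On the closure of $\Omega$, the ratio $d(\theta)/\theta=1/(s(\theta)\kappa(\theta))$ varies by a factor of at most $8$. Together with subadditivity, this gives
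\begin{align}\label{eq:fold}
nd_*\le8d(\theta),\qquad d(\theta')\le9d(\theta).
\end{align}
Thus the map $\theta\mapsto\theta'$ sends $A_l$ into $A'_l=\{\omega\in[0,\theta_*):d(\omega)\le9\cdot2^{-l}\}$, and each point has at most $8\cdot2^{-l}/d_*$ preimages. Define
\[
R_l=\frac{16^l}{d_*}\int_0^{2\theta_*}\Re\Lambda(\omega)\,1_{\{d(\omega)\le13\cdot2^{-l}\}}\dd\omega .
\]
Then
\begin{align}\label{eq:R1}
32^l\int_{A_l}\Re\Lambda(\theta')\dd\theta\le8R_l .
\end{align}
Since $\Re\Lambda/d^4=\Re(1/\Lambda)$, Lemma \ref{lem:cf}(c) yields
\begin{align}\label{eq:R2}
\sum_lR_l\le\frac C{d_*}\int_0^{2\theta_*}\Re\frac1{\Lambda(\omega)}\dd\omega\le C\,\frac{\rho(\theta_*)}{d_*}\le C\eta .
\end{align}

We also claim that
\begin{align}\label{eq:R3}
\sum_l32^l\gamma_l|A_l|\le C\eta .
\end{align}
The terms with $l\le p+1$ are at most $C\eta8^{l-p}$, by \eqref{eq:Al}. For $l\ge p+2$, put $r=r_{l-1}\le\theta_*$. For every real $\omega$,
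\[
\frac1r\int_0^r\Re\Lambda(\omega+y)\dd y\ge\bE\Big[1-\Big|\frac{\sin(rT/2)}{rT/2}\Big|\Big]\ge c\gamma_l .
\]
Integrate this over $\omega\in A'_l$. As $d(y)\le4\cdot2^{-l}$ for $0\le y\le r$, the result is $\gamma_l|A'_l|\le Cd_*16^{-l}R_l$. Hence $32^l\gamma_l|A_l|\le CR_l$, and \eqref{eq:R3} follows from \eqref{eq:R2}.

\emph{Step 2: the first integral in \eqref{eq:Q}.}
Denote this integral, with $x=\zeta$, by $W_j$. On $\Omega$ we have $(4^{-j}+d^2)^{-2}\le C\sum_{l=2}^j16^l1_{A_l}$. By \eqref{eq:mom} and the inequality $\gamma_j\le\gamma_l$ for $l\le j$,
\[
\|W_j\|_{L^4}\le C\sum_{l=2}^j2^{(l-j)/2}y_l,\qquad y_l:=16^l|A_l|(4^{-l}\gamma_l)^{1/4}.
\]
Now $y_l^4=(8^l|A_l|)^3\cdot32^l\gamma_l|A_l|$, so $\sum_ly_l^4\le C\eta^4$ by \eqref{eq:Al} and \eqref{eq:R3}. Young's inequality gives
\[
\bE\max_jW_j^4\le\sum_j\bE W_j^4\le C\eta^4 .
\]

\emph{Step 3: the second integral in \eqref{eq:Q}.}
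On $\Omega$ we have $4^{-j}(4^{-j}+d^2)^{-3}\le C\sum_{l=2}^j4^{l-j}16^l1_{A_l}$. For every $j$ the second integral is therefore at most
\begin{align}\label{eq:supl}
C\sup_l\,16^l\int_{A_l}|\cF\zeta(\theta)|\dd\theta .
\end{align}
Let $\phi(k)\in(-\pi,\pi]$ be congruent to $k\theta_*$ modulo $2\pi$. Then $\bE\phi(T)^2\le C\Re\Lambda(\theta_*)\le Cd_*^2$. For $\theta=n\theta_*+\theta'\in\Omega$, write
\[
\cF\zeta(\theta)=\ii n\,\langle\zeta,\phi1_{\{|\phi|\le1/n\}}\rangle+\Delta(\theta).
\]
By \eqref{eq:Al} and \eqref{eq:fold}, the first term contributes to \eqref{eq:supl} at most
\[
C\eta\,d_*^{-1}\sup_y|\langle\zeta,\phi1_{\{|\phi|\le y\}}\rangle| .
\]
This has $L^2$ norm at most $C\eta$, by Lemma \ref{lem:emp}(b).

To estimate $\Delta$, note that $e^{\ii\theta k}=e^{\ii n\phi(k)}e^{\ii\theta'k}$, so that
\[
\big|e^{\ii\theta k}-1-\ii n\phi(k)1_{\{|n\phi(k)|\le1\}}\big|\le|e^{\ii\theta'k}-1|+2\min\{1,n^2\phi(k)^2\}.
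\]
Put $U=|\phi(T)|/d_*$. For $\theta\in A_l$, Lemma \ref{lem:emp}(a) and \eqref{eq:fold} give
\[
\bE|\Delta(\theta)|^2\le C\Re\Lambda(\theta')+C\,\bE\min\{1,16^{-l}U^4\}.
\]
By the Cauchy--Schwarz inequality, \eqref{eq:Al} and \eqref{eq:R1},
\begin{align*}
\bE\Big(16^l\int_{A_l}|\Delta|\dd\theta\Big)^2
&\le C\eta\,32^l\int_{A_l}\bE|\Delta|^2\dd\theta\\
&\le C\eta R_l+C\eta^2\,\bE\min\{4^l,4^{-l}U^4\}.
\end{align*}
We have $\sum_l\min\{4^l,4^{-l}U^4\}\le CU^2$ and $\bE U^2\le C$. With \eqref{eq:R2}, the sum over $l$ of the last display is at most $C\eta^2$. So $\Delta$ also contributes at most $C\eta$ to the $L^2$ norm of \eqref{eq:supl}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lin}]
The first assertion holds because $\sqrt t\,I(t)\le CH_L\to0$.

Take $j_0\ge5$ with $p(j_0)\ge5$, let $L>j_0$, and put $H^*=\sup_{j\ge j_0}H_j$. By Lemma \ref{lem:loc}, the quantity $\sup_{k\ge1/r_{j_0}}|(w_t*x)(k)|$ is at most a constant times the largest of the seminorms
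\[
Q_j\big(x,(0,\pi]\setminus B_{p(j)}\big)\quad(j_0\le j\le L),\qquad
\max_{j_0\le j\le L,\ p(j)=p}Q_j(x,B_p),
\]
where $p$ runs over the values $p(j_0),\dots,p(L)$.

Apply Lemma \ref{lem:emp}(c) to each of them. For the first kind, \eqref{eq:Qb} allows $\mu_1=CH'_j$ and $\mu_2=C2^{j-L}H^*$. For the second kind, Lemma \ref{lem:block} allows $\mu_1=C\eta_p$, and we can take $\mu_2=C2^{j-L}H^*$, where $j$ is the largest index in the maximum. Distinct $p$ give distinct $j$. Hence, for $k_0\ge1/r_{j_0}$, the probability in \eqref{eq:lin} is at most
\[
C\sum_{j\ge j_0}e^{-c\eps^2/(H'_j)^2}+C\sum_{p\ge p(j_0)}e^{-c\eps^2/\eta_p^2}+C\sum_{l\ge0}e^{-c\eps2^l/H^*}.
\]
This bound does not depend on $L$. It tends to zero as $j_0\to\infty$, by Lemma \ref{lem:thin}.
\end{proof}

\subsection{Sufficiency of (H)}

\begin{proof}[Proof of \eqref{eq:goal} under {\rm(H)}]
For real $\theta$, put
\[
y=t+\Lambda(\theta),\qquad \hat y=t+\hat\Lambda(\theta),\qquad \Theta=\frac{|\hat y-y|^2}{t|y|}.
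\]
By \eqref{eq:exact}, \eqref{eq:link} and Lemma \ref{lem:emp}(a) with $f(k)=e^{\ii\theta k}-1$,
\[
\bE\big[|\hat y-y|^4;\cE\big]\le Ct^2\big(d(\theta)^4+t\,d(\theta)^2\big).
\]
Thus $\bE[\Theta^2;\cE]\le C$, uniformly in $\theta$ and $M$. If $|\hat y-y|\le|y|/2$, then $|y/\hat y|\le2$. Otherwise $|y/\hat y|\le|y|/t\le4\Theta$. Therefore
\[
\frac1{|\hat y|^2}\le\frac{(2+4\Theta)^2}{|y|^2},\qquad
\Big|\frac1{\hat y}-\frac1y+\frac{\hat y-y}{y^2}\Big|=\frac{|\hat y-y|^2}{|y|^2|\hat y|}\le\frac{t\,\Theta(2+4\Theta)}{|y|^2}.
\]
Integrating over $\theta$, we obtain
\[
\bE[\hat I(t);\cE]\le CI(t),\qquad
\bE\big[\|\hat u_t-u_t-w_t*(\hat g-g)\|_\infty;\cE\big]\le Ct\,I(t).
\]
Lemma \ref{lem:kill} applies to both $g$ and $\hat g$, since its constant is absolute. Hence
\begin{align}\label{eq:linearize}
\bE\Big[\Big\|\hat u-u-\sum_a\hat G_{oa}*w_t*\Gamma_a\Big\|_\infty;\cE\Big]\le Ct\,I(t)=o(\sqrt t).
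\end{align}

Each coordinate of $\sqrt N\,w_t*\Gamma_a$ is bounded in probability, because $0\le w_t(k)\le k+1$. By \eqref{eq:link} and Proposition \ref{prop:lin}, this sequence is tight in $\cC$. So \eqref{eq:linearize} shows that $\sqrt N(\hat u-u)$ is tight. Finally,
\[
u*\Gamma_a=\big((1+t)\delta_0-g\big)*w_t*\Gamma_a+(u-u_t)*\Gamma_a .
\]
The last term has supremum norm at most $2\|u-u_t\|_\infty=o(\sqrt t)$. Hence $\sqrt N\,u*\Gamma_a$ is tight as well.
\end{proof}

\section{Necessity of the conditions}\label{sec:nec}

For a sequence $x$, write $x[\lambda]=\sum_ke^{-\lambda k}x(k)$. Let $Y=(\vpsi*\vZ*\vpsi)_{oo}$, and consider its Abel means $\xi(\lambda)=(1-e^{-\lambda})Y[\lambda]$. They form a centered Gaussian family. The Appendix shows that, for $0<\lambda,\lambda'\le1$,
\begin{align}\label{eq:cov}
v(\lambda):=\bE\xi(\lambda)^2\asymp\frac{\lambda^2\Var(e^{-\lambda T})}{s(\lambda)^4},\qquad
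|\bE\xi(\lambda)\xi(\lambda')|\le\frac{C\lambda\lambda'}{s(\lambda)^2s(\lambda')}.
\end{align}
We shall use Sudakov's inequality \cite[Theorem 3.18]{LT}: if $n$ jointly Gaussian centered variables are at mutual $L^2$ distance at least $\eta$, then their maximum has expectation at least $c\eta\sqrt{\log n}$.

\begin{proof}[Proof of necessity in Theorem \ref{thm:main}]
Suppose that convergence holds. By Theorem \ref{thm:fd}, the sequence $Y$ belongs to $\cC$ a.s. Fernique's theorem gives $\bE\|Y\|_\infty^2<\infty$. Since $|\xi(\lambda)|\le\|Y\|_\infty$, the function $v$ is bounded.

Assume first that $\bE T<\infty$. Then $s(\lambda)\asymp\lambda$, and by \eqref{eq:cov} the variables $(1-e^{-\lambda T})/\lambda$ are bounded in $L^2$. Fatou's lemma gives $\bE T^2<\infty$, which is (V).

Assume now that $\bE T=\infty$, and put $\gamma(\lambda)=\bE(1-e^{-\lambda T})^2=2s(\lambda)-s(2\lambda)$. For every $R$,
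\[
s(\lambda)\le R\lambda+\sqrt{\gamma(\lambda)\bP(T>R)}.
\]
As $\lambda=o(s(\lambda))$, this shows that $s(\lambda)^2=o(\gamma(\lambda))$ when $\lambda\downarrow0$. Hence $\Var(e^{-\lambda T})\sim\gamma(\lambda)$. Furthermore
\[
\rho(2\lambda)-\rho(\lambda)=\frac{\lambda\gamma(\lambda)}{s(\lambda)s(2\lambda)},
\]
and so $\rho(2\lambda)^3-\rho(\lambda)^3\asymp\lambda v(\lambda)$.

Write $\sigma_n,v_n,\xi_n$ for the values of $\sigma,v,\xi$ at $\lambda=2^{-n}$. Since $\sigma(\lambda)^2=\rho(\lambda)^3/\lambda$ and $\rho(0+)=0$, telescoping gives
\begin{align}\label{eq:tel}
\sigma_n^2\le C\sum_{l\ge1}2^{-l}v_{n+l}.
\end{align}
In particular $(\sigma_n)$ is bounded. For $n<n'$, the second estimate in \eqref{eq:cov} then becomes
\begin{align}\label{eq:decay}
|\bE\xi_n\xi_{n'}|\le C\sigma_n^{4/3}\sigma_{n'}^{2/3}\,2^{-(n'-n)/3}\le C2^{-(n'-n)/3}.
\end{align}

Let $0<\eta\le1/2$, and let $F$ be a finite set of indices $n\ge n_0$ with $v_n>\eta^2$. Choose a subset $F'$ with $\#F'\ge c\,\#F/\log(1/\eta)$ whose elements are separated by a large multiple of $\log(1/\eta)$. By \eqref{eq:decay}, the variables $\xi_n$, $n\in F'$, are at mutual $L^2$ distance at least $\eta$. With $Y(\infty)=\lim_kY(k)$, Sudakov's inequality gives
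\[
\eta\sqrt{\log\#F'}\le C\,\bE\sup_{n\ge n_0}|\xi_n-Y(\infty)|=:\eps(n_0).
\]
By Abel's theorem and dominated convergence, $\eps(n_0)\to0$. Thus, for every $n_0$,
\[
\#\{n:v_n>\eta^2\}\le n_0+C\log(1/\eta)\exp\big(\eps(n_0)^2/\eta^2\big),
\]
so $(\sqrt{v_n})$ is thin.

Finally, \eqref{eq:tel} and the boundedness of $v$ provide a constant $C_2$ with the following property: if $\sigma_n>C_2\eta$, then $v_{n+l}>\eta^2$ for some $1\le l\le C\log(1/\eta)$. By \eqref{eq:thin}, the sequence $(\sigma_n)$ is thin as well, and this is (H).
\end{proof}

\section{Estimation of the distribution matrix sequence}\label{sec:P}

Put $\chi(k)=\bP_o(X_1>k)$, so that $P_{ao}=\psi_{ao}*\chi$. Under (A3), $\chi\in\ell^1$ and $u=h^{(-1)}*\one$ as in Section \ref{sec:V}. With $\Gamma=\sum_j(\hat q_{oj}-q_{oj})$ we have $\hat\chi-\chi=-\one*\Gamma$, which tends to zero in $\ell^1$ a.s. Moreover,
\begin{align}\label{eq:P}
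\hat P_{ao}-P_{ao}=(\hat\psi_{ao}-\psi_{ao})*\hat\chi-b_a*h^{(-1)}*(\one*\one*\Gamma).
\end{align}

\begin{proof}[Proof of Theorem \ref{thm:P}]
We may normalize by $\sqrt N$ instead of $\sqrt M$. Assume (V). After normalization, the first term of \eqref{eq:P} is tight by Theorem \ref{thm:main}. The second is tight by the argument given for $\one*\one*\Gamma_a$, with Lemma \ref{lem:emp} applied to the law of $X_1$ under $\bP_o$ in place of $g$. The finite-dimensional limits are those of \cite[Theorem 4.3]{OHY}.

Conversely, suppose that convergence holds. Given $a\in E$, choose $o\ne a$. By \eqref{eq:P}, the $(o,o)$ entry of the limit is
\[
Y*\chi-u*\one*\sum_jZ_{oj}.
\]
Its Abel means have bounded variance, by Fernique's theorem. The rows of $\vZ$ are independent, and row $a$ enters only through $Y*\chi$. Since $s(\lambda)\asymp\lambda$ and $\chi[\lambda]\asymp1$, formula \eqref{eq:app} below shows that $\Var_a((1-f_\lambda)/\lambda)$ is bounded, where
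\[
f_\lambda=e^{-\lambda X_1}b_{J_1}[\lambda].
\]
The mean of $(1-f_\lambda)/\lambda$ is at most $\bE_aS_{\tau_o}<\infty$, and $1-f_\lambda\ge1-e^{-\lambda X_1}$. Fatou's lemma gives $\bE_aX_1^2<\infty$.
\end{proof}

\stepcounter{section}
\section*{Appendix: Computation of the asymptotic covariances}

We verify \eqref{eq:cov}. The variables $Z_{aj}(k)$ are bounded in $L^2$, so the series below converge absolutely. By \eqref{eq:dec} and $u[\lambda]=1/s(\lambda)$,
\[
\xi(\lambda)=\frac{1-e^{-\lambda}}{s(\lambda)^2}\sum_aG_{oa}[\lambda]\sum_{j,k}Z_{aj}(k)\,e^{-\lambda k}b_j[\lambda].
\]
Let $f_\lambda=e^{-\lambda X_1}b_{J_1}[\lambda]$, and let $\Var_a$ and $\Cov_a$ refer to $\bP_a$. Then
\begin{align}\label{eq:app}
\bE\xi(\lambda)\xi(\lambda')=\frac{(1-e^{-\lambda})(1-e^{-\lambda'})}{s(\lambda)^2s(\lambda')^2}\sum_a\frac{G_{oa}[\lambda]G_{oa}[\lambda']}{\nu_a}\Cov_a(f_\lambda,f_{\lambda'}),
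\end{align}
where the $a$-th term is the contribution of row $a$ of $\vZ$. By (A1), $G_{oa}[\lambda]\asymp1$ for $0<\lambda\le2$.

Under $\bP_o$, consider the martingale of conditional expectations of $e^{-\lambda S_{\tau_o}}$ given the first $n$ transitions. For $1\le n\le\tau_o$ it equals $e^{-\lambda S_{n-1}}e^{-\lambda X_n}b_{J_n}[\lambda]$, and afterwards it is constant. Adding the variances of its increments, we get
\[
\Var(e^{-\lambda T})=\sum_aG_{oa}[2\lambda]\Var_a(f_\lambda).
\]
Comparison with \eqref{eq:app} gives the first estimate in \eqref{eq:cov}. For the second, we use $0\le f_\lambda\le1$ and \eqref{eq:dom}:
\[
|\Cov_a(f_\lambda,f_{\lambda'})|\le\bE_a[1-f_{\lambda'}]=1-\beta_a[\lambda']\le Cs(\lambda').
\]

\end{document}
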